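\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\G}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Sharp estimates of Green's function]{Sharp estimates of Green's function\\ of the bounded solutions problem\\ for a triangular coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 65F60; Secondary 15A60, 34D09}
\keywords{bounded solutions problem, Green's function, sharp estimate, Schur form, absolute norm}

\begin{abstract}
Green's function of the equation $x'(t)-Bx(t)=f(t)$ with a triangular matrix $B$ is estimated in terms of the width $\gamma$ of the spectral gap, the numbers of eigenvalues on the two sides of the gap, and the norm of the strictly triangular part $N$ of $B$. The result improves a theorem of Kurbatov and Kurbatova in every norm covered by that theorem. The leading coefficient is reduced by a factor exponential in the dimension, and the degree in $t$ becomes the least possible. For the $\ell^1$ and $\ell^\infty$ norms the new estimate is attained for all values of the parameters. For the Euclidean norm and the other $\ell^r$ norms it is optimal up to a factor depending only on $\norm N/\gamma$, provided this ratio differs from $1/2$.
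\end{abstract}

\maketitle

\section*{Introduction}
By Schur's theorem, a unitary change of basis brings a complex $n\times n$ matrix to the form $B=D+N$ with $D$ diagonal and $N$ strictly triangular. It is therefore natural to ask how large a function of $B$ can be if one knows only the location of the spectrum and the number $\norm N$. For the exponential, the classical answer is the inequality of Van Loan~\cite{VanLoan}
\begin{equation}\label{e:Loan}
\norm{e^{Bt}}\le e^{\alpha t}\sum_{k=0}^{n-1}\frac{\norm N^kt^k}{k!},\qquad t\ge0,\tag{$*$}
\end{equation}
in which $\alpha$ is the spectral abscissa of $B$. Related bounds can be found in~\cite{Gil,GVL,Henrici}.

This paper treats the same question for Green's function $\G(B,\cdot)$, the kernel that produces the bounded solution of
\begin{equation*}
x'(t)-Bx(t)=f(t),\qquad t\in\mathbb R,
\end{equation*}
from a bounded right-hand side $f$. Suppose that $B$ has no eigenvalues in the strip $-\gamma^-<\Real z<\gamma^+$, where $\gamma^\pm>0$, and put $\gamma=\gamma^-+\gamma^+$. Kurbatov and Kurbatova~\cite[Theorem~4]{KK19} extended~\eqref{e:Loan} to this situation. With the Bessel functions in their formula written out as polynomials, the result for $t>0$ reads
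\begin{equation}\label{e:KK}
\norm{\G(B,t)}\le e^{-\gamma^-t}\sum_{k=0}^{n-1}\norm N^k\sum_{j=0}^k\binom{k+j}{j}\frac{t^{k-j}}{(k-j)!\,\gamma^j}.\tag{$**$}
\end{equation}
It holds for the matrix norm induced by any absolute norm on $\mathbb C^n$. An earlier bound of the same authors~\cite{KK17} has degree only $m-1$ in $t$, where $m$ is the number of eigenvalues in the left half-plane, but it involves $2\norm B$ in place of $\norm N$. As far as we know, these two are the closest earlier results; for estimates in terms of other data, see~\cite{Baskakov}.

We prove an estimate (Theorem~\ref{t:main}) that involves only $\norm N$, has degree $m-1$, and has much smaller coefficients than~\eqref{e:KK}. For instance, in the Euclidean norm the number $\binom{k+j}j$, $j\ge1$, can be replaced by $2^{j-1}$ even if $m$ is unknown (Corollary~\ref{c:simple}). We then compare the estimate with the worst case (Theorem~\ref{t:sharp}). For the $\ell^1$ and $\ell^\infty$ norms they coincide. For every $\ell^r$ norm and $\norm N\ne\gamma/2$, their ratio is bounded by a function of $\norm N/\gamma$ alone. For an arbitrary permutation invariant absolute norm and $\norm N>\gamma/2$, the same is true after maximizing over $m$, and the ratio tends to $1$ as $\norm N/\gamma\to\infty$, uniformly in $n$ and $t$.

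Like~\cite{KK19,VanLoan}, we start from the expansion of $\G$ in powers of $N$. Its $k$-th term splits into $2^{k+1}$ summands according to the half-planes from which the eigenvalues are taken, and~\eqref{e:KK} amounts to estimating each summand separately. The main point below is that all summands with the same number of eigenvalues from each half-plane can be estimated together. In the $\ell^r$ norms their sum obeys the same bound as a single one of them.

\section{The definition of Green's function}\label{s:def}
Let $\eta$ be the Heaviside function. For real $t\neq0$ and $\Real\lambda\neq0$, put
\begin{equation*}
g_t(\lambda)=\begin{cases}
\eta(t)e^{\lambda t}, & \text{if $\Real\lambda<0$},\\
-\eta(-t)e^{\lambda t}, & \text{if $\Real\lambda>0$}.
\end{cases}
\end{equation*}
If a square matrix $A$ has no eigenvalues on the imaginary axis, then $g_t$ is analytic near the spectrum of $A$, and \emph{Green's function} is defined by $\G(A,t)=g_t(A)$. Its role is explained by the following classical fact.

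\begin{theorem}[{\rm\cite[Theorem 4.1, p.~81]{DK}}]\label{t:Green}
Suppose that $A$ has no eigenvalues on the imaginary axis and $f:\mathbb R\to\mathbb C^n$ is bounded and continuous. Then the convolution $\G(A,\cdot)*f$ is the only bounded solution of $x'-Ax=f$ on $\mathbb R$.
\end{theorem}

All matrix norms below are induced by norms on $\mathbb C^n$. A norm is called \emph{absolute} if $\norm X\le\max_i|x_{ii}|$ for all diagonal matrices $X$; this is the class of norms considered in~\cite{KK19}. An equivalent condition~\cite{BSW} is that $\norm x\le\norm y$ whenever $|x_i|\le|y_i|$ for all $i$. An absolute norm that is invariant under permutations of the coordinates is called \emph{symmetric}. The $\ell^r$ norms, $1\le r\le\infty$, are symmetric. Since $\G(Q^{-1}BQ,t)=Q^{-1}\G(B,t)Q$, an $\ell^2$ estimate for triangular matrices applies to an arbitrary matrix through any of its Schur forms.

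\section{The estimate}\label{s:estimate}
Throughout, $B=(b_{ij})=D+N$ is a triangular $n\times n$ matrix, $D=\diag(\lambda_1,\dots,\lambda_n)$, and $N$ is strictly triangular. Reversing the order of the coordinates if necessary, we take $B$ to be upper triangular. We assume that $\gamma^\pm>0$ and that every index belongs to one of the sets
\begin{equation}\label{e:gap}
I^-=\{\,i:\Real\lambda_i\le-\gamma^-\,\},\qquad I^+=\{\,i:\Real\lambda_i\ge\gamma^+\,\}.
\end{equation}
(This is the convention used in the formulas of~\cite{KK19}; in the description of the strip in~\cite[Theorem~4]{KK19} the two superscripts are interchanged.) The sets $I^-$ and $I^+$ may be interlaced in any way. Let $m$ and $l$ be their cardinalities, and let $P^-$ and $P^+$ be the corresponding coordinate projectors. We set $\gamma=\gamma^-+\gamma^+$ and
\begin{equation*}
\Pi=\{\,(p,q)\in\mathbb Z^2:\ 0\le p\le m,\ 0\le q\le l,\ p+q\ge1\,\}.
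\end{equation*}

The estimate is built from the functions
\begin{equation*}
h^-(t)=\eta(t)e^{-\gamma^-t},\qquad h^+(t)=\eta(-t)e^{\gamma^+t},\qquad h_{p,q}=(h^-)^{*p}*(h^+)^{*q},
\end{equation*}
and
\begin{equation*}
M_k(t)=\max\{\,h_{p,q}(t):\ (p,q)\in\Pi,\ p+q=k+1\,\},\qquad 0\le k\le n-1.
\end{equation*}
We have $\G(-B,-t)=-\G(B,t)$, and the passage from $(B,t)$ to $(-B,-t)$ interchanges $(m,p,\gamma^-)$ with $(l,q,\gamma^+)$. For this reason it is enough to give all proofs for $t>0$.

\begin{proposition}\label{p:h}
Let $p+q=k+1$. Then, with the convention $\binom{-1}0=1$,
\begin{equation}\label{e:h}
h_{p,q}(t)=e^{-\gamma^-t}\sum_{j=q}^{k}\binom{j-1}{j-q}\frac{t^{k-j}}{(k-j)!\,\gamma^j},\qquad t>0.
\end{equation}
If $p,q\ge1$ and $t\ne0$, then
\begin{gather}
h_{p,q}'=-\gamma^-h_{p,q}+h_{p-1,q}=\gamma^+h_{p,q}-h_{p,q-1},\label{e:h'}\\
\gamma h_{p,q}=h_{p-1,q}+h_{p,q-1}.\label{e:Pascal}
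\end{gather}
\end{proposition}
\begin{proof}
For $t>0$ we have $h_{0,q}(t)=0$ and $h_{p,0}(t)=e^{-\gamma^-t}t^{p-1}/(p-1)!$, in agreement with~\eqref{e:h}. For $p,q\ge1$,
\begin{equation*}
h_{p,q}(t)=e^{-\gamma^-t}\int_0^\infty\frac{(t+s)^{p-1}}{(p-1)!}\,\frac{s^{q-1}}{(q-1)!}\,e^{-\gamma s}\,ds,
\end{equation*}
and~\eqref{e:h} follows on expanding $(t+s)^{p-1}$. The distributional identities $(h^-)'=-\gamma^-h^-+\delta$ and $(h^+)'=\gamma^+h^+-\delta$ give~\eqref{e:h'}, and~\eqref{e:h'} gives~\eqref{e:Pascal}.
\end{proof}

A \emph{chain} from $i$ to $j$ is a sequence $i=i_0<i_1<\dots<i_k=j$, $k\ge0$. It has \emph{type} $(p,q)$ if $p$ of its elements lie in $I^-$ and $q$ lie in $I^+$. The elements of a chain are distinct, so its type belongs to $\Pi$. The next representation is that of~\cite[Theorems 19 and 22]{KK18}, with the terms grouped by type.

\begin{proposition}\label{p:chains}
For $t\ne0$ we have $\G(B,t)=\sum_{(p,q)\in\Pi}T_{p,q}(t)$, where
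\begin{equation}\label{e:T}
\bigl(T_{p,q}(t)\bigr)_{ij}=\sum b_{i_0i_1}\cdots b_{i_{k-1}i_k}\,
\bigl(g_{(\cdot)}(\lambda_{i_0})*\dots*g_{(\cdot)}(\lambda_{i_k})\bigr)(t),
\end{equation}
$k=p+q-1$, and the sum runs over the chains of type $(p,q)$ from $i$ to $j$.
\end{proposition}
\begin{proof}
The Fourier transform of $t\mapsto g_t(\lambda)$ is $1/(\ii\omega-\lambda)$. Hence the Fourier transform of $\G(B,\cdot)$ is
\begin{equation*}
(\ii\omega\mathbf1-B)^{-1}=\sum_{k=0}^{n-1}R(NR)^k,\qquad R=(\ii\omega\mathbf1-D)^{-1}.
\end{equation*}
The entries of $R(NR)^k$ are sums over the chains with $k+1$ elements. Thus the two sides of the asserted equality have the same Fourier transform, and both are continuous for $t\ne0$.
\end{proof}

We can now state the main theorem. The symbol $|X|$ denotes the matrix with the entries $|x_{ij}|$, and inequalities between matrices are entrywise.

\begin{theorem}\label{t:main}
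Let the triangular matrix $B=D+N$ have $m$ eigenvalues in the half-plane $\Real z\le-\gamma^-$ and $l=n-m$ eigenvalues in the half-plane $\Real z\ge\gamma^+$. Let $t\ne0$.
\begin{itemize}
\item[(a)] For every absolute norm,
\begin{equation}\label{e:abs}
\norm{\G(B,t)}\le\sum_{(p,q)\in\Pi}c_{p,q}\,\norm N^{p+q-1}h_{p,q}(t),
\end{equation}
where $c_{p,q}=1$ if $pq=0$, and otherwise
\begin{equation*}
c_{p,q}=\min\biggl\{\binom{p+q}p,\ \binom mp,\ \binom lq,\ 15\max\Bigl(\frac mp,\frac lq\Bigr)\biggr\}.
\end{equation*}
\item[(b)] For the $\ell^r$ norm, $1\le r\le\infty$,
\begin{equation}\label{e:lr}
\norm{\G(B,t)}\le\sum_{(p,q)\in\Pi}\norm N^{p+q-1}h_{p,q}(t).
\end{equation}
\item[(c)] One has $|\G(B,t)|\le\sum_{k=0}^{n-1}M_k(t)|N|^k$. In particular, for the $\ell^1$ and $\ell^\infty$ norms,
\begin{equation}\label{e:l1}
\norm{\G(B,t)}\le\sum_{k=0}^{n-1}\norm N^kM_k(t).
\end{equation}
\end{itemize}
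\end{theorem}

\begin{remark}\label{r:KK19}
The bound of~\cite{KK19} equals
\begin{equation*}
\sum_{k=0}^{n-1}\norm N^k(h^-+h^+)^{*(k+1)}(t)=\sum_{1\le p+q\le n}\binom{p+q}p\norm N^{p+q-1}h_{p,q}(t),
\end{equation*}
so it follows from~\eqref{e:abs}. For $t>0$ the polynomial multiplying $e^{-\gamma^-t}$ has degree $n-1$ in~\eqref{e:KK} and degree at most $m-1$ in~\eqref{e:abs}. If $m,l\ge1$ and $t\to+0$, the coefficient of $(\norm N/\gamma)^{n-1}$ is $\binom{2n-2}{n-1}$ in~\eqref{e:KK} and $\binom{n-2}{m-1}$ in each of~\eqref{e:abs}--\eqref{e:l1}. The ratio of these numbers is at least of order $2^n$. For $m=l=5$ they are $48620$ and $70$.
\end{remark}

\begin{remark}\label{r:KK17}
In our notation, the bound of~\cite[Theorem 11]{KK17} for $t>0$ is $\sum_{p=1}^m\rho^{\,p+l-1}h_{p,l}(t)$ with $\rho=2\norm B$. Let $m,l\ge1$. Then $\norm N\le\rho$ and $\gamma\le\rho$, and $h_{p,q}\le\gamma^{l-q}h_{p,l}$ for $p\ge1$ by~\eqref{e:Pascal}. So the right-hand side of~\eqref{e:lr} is at most that bound multiplied by
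\begin{equation*}
\sum_{q=0}^l\Bigl(\frac{\norm N}\rho\Bigr)^q\Bigl(\frac\gamma\rho\Bigr)^{l-q}
\le\min\biggl\{l+1,\ \Bigl(\frac{\norm N+\gamma}{2\norm B}\Bigr)^l\biggr\}.
\end{equation*}
In particular, \eqref{e:lr} is the better of the two whenever $\norm N+\gamma<2\norm B$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We write $\nu=\norm N$ and $k=p+q-1$.

\emph{Step 1: assertion} (c). We have $|g_s(\lambda_i)|\le h^-(s)$ for $i\in I^-$ and $|g_s(\lambda_i)|\le h^+(s)$ for $i\in I^+$. So the modulus of the convolution in~\eqref{e:T} is at most $h_{p,q}(t)\le M_k(t)$. The sum of $|b_{i_0i_1}\cdots b_{i_{k-1}i_k}|$ over all chains from $i$ to $j$ with $k+1$ elements is $(|N|^k)_{ij}$. This proves the entrywise inequality (compare~\cite[Theorem 11.2.2]{GVL} and~\cite[Corollary~5]{KK19}). It implies~\eqref{e:l1}, because $X$ and $|X|$ have the same $\ell^1$ norm and the same $\ell^\infty$ norm.

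\emph{Step 2: reduction to shuffles.} For (a) and (b) it suffices to prove that
\begin{equation}\label{e:goal}
\norm{T_{p,q}(t)}\le c\,\nu^kh_{p,q}(t)
\end{equation}
with $c=c_{p,q}$ and $c=1$, respectively. Consider diagonal matrices $U_1,\dots,U_p$ and $V_1,\dots,V_q$ with entries of modulus at most $1$ such that $U_a=P^-U_a$ and $V_b=P^+V_b$. Put
\begin{equation*}
S_{p,q}=\sum Z_kNZ_{k-1}N\cdots NZ_0,
\end{equation*}
where $(Z_0,\dots,Z_k)$ runs over the $\binom{p+q}p$ \emph{shuffles} of $(U_1,\dots,U_p)$ and $(V_1,\dots,V_q)$, that is, over all ways of merging these two sequences that preserve the order within each of them.

In a chain of type $(p,q)$, number the elements of $I^-$ by $a=1,\dots,p$ and the elements of $I^+$ by $b=1,\dots,q$, in both cases starting from the largest. Denote the arguments of the corresponding factors of the convolution in~\eqref{e:T} by $u_a$ and $-v_b$. Then for all chains of this type the integration is over the same set
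\begin{equation*}
\Omega=\Bigl\{\,(u,v)\in(0,\infty)^p\times(0,\infty)^q:\ \sum u_a-\sum v_b=t\,\Bigr\}
\end{equation*}
and with respect to the same measure, namely Lebesgue measure in any $k$ of the $k+1$ coordinates (counting measure if $k=0$). Let $\mu$ be this measure multiplied by $\exp(-\gamma^-\sum u_a-\gamma^+\sum v_b)$. Then $\mu(\Omega)=h_{p,q}(t)$, and~\eqref{e:T} becomes
\begin{equation*}
T_{p,q}(t)=(-1)^q\int_\Omega S_{p,q}\,d\mu,
\end{equation*}
where $S_{p,q}$ is formed from
\begin{equation*}
U_a=e^{u_a(D+\gamma^-\mathbf1)}P^-,\qquad V_b=e^{v_b(\gamma^+\mathbf1-D)}P^+.
\end{equation*}
By~\eqref{e:gap}, the entries of these matrices have modulus at most $1$. Consequently, any bound $\norm{S_{p,q}}\le c\nu^k$ that is valid for all $U_a$, $V_b$ implies~\eqref{e:goal}. The triangle inequality gives $c=\binom{p+q}p$.

\emph{Step 3: assertion} (b). Fix $x\in\mathbb C^n$. For $0\le a\le p$, $0\le b\le q$, $a+b\ge1$, let $S_{a,b}$ be formed from $U_1,\dots,U_a$ and $V_1,\dots,V_b$. Put $x_{a,b}=S_{a,b}x$ and $y_{a,b}=Nx_{a,b}$, and put $y_{0,0}=x$. A shuffle ends either with $U_a$ or with $V_b$. Hence
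\begin{equation*}
x_{a,b}=U_ay_{a-1,b}+V_by_{a,b-1},
\end{equation*}
where a term with a negative subscript is omitted. The two summands have disjoint supports, so for $r<\infty$
\begin{equation*}
\norm{x_{a,b}}^r\le\norm{P^-y_{a-1,b}}^r+\norm{P^+y_{a,b-1}}^r.
\end{equation*}
Sum these inequalities over $a+b=s$. On the right, each $y_{a,b}$ with $a+b=s-1$ occurs at most once with $P^-$ and at most once with $P^+$. Since $\norm{P^-y}^r+\norm{P^+y}^r=\norm y^r$, we obtain
\begin{equation*}
\sum_{a+b=s}\norm{x_{a,b}}^r\le\sum_{a+b=s-1}\norm{y_{a,b}}^r.
\end{equation*}
The last sum equals $\norm x^r$ if $s=1$, and it is at most $\nu^r\sum_{a+b=s-1}\norm{x_{a,b}}^r$ if $s\ge2$. By induction, $\norm{x_{p,q}}\le\nu^k\norm x$. For $r=\infty$ the same argument works with maxima in place of sums of $r$-th powers. Thus~\eqref{e:goal} holds with $c=1$.

\emph{Step 4: the constants $\binom mp$ and $\binom lq$.} From now on the norm is an arbitrary absolute one. The entries of $S_{p,q}$ are sums over chains of type $(p,q)$. Fix a set $K\subseteq I^-$ of $p$ elements, and let $S^K$ be the contribution of the chains whose intersection with $I^-$ is $K$. Let $a(i)$ be the number of elements of $K$ that are greater than $i$.

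Suppose that an element $i$ of such a chain is followed by exactly $s$ further elements. Then $a(i)$ of them lie in $I^-$ and $s-a(i)$ lie in $I^+$. So the diagonal factor that $i$ contributes to $S^K$ is determined by $i$ and $s$. Accordingly, define diagonal matrices $Y_s(\zeta)$, $0\le s\le k$, by
\begin{equation*}
\bigl(Y_s(\zeta)\bigr)_{ii}=\begin{cases}
\zeta\,(U_{a(i)+1})_{ii}, & \text{if $i\in K$},\\
(V_{s-a(i)+1})_{ii}, & \text{if $i\in I^+$ and $0\le s-a(i)<q$},\\
0 & \text{otherwise}.
\end{cases}
\end{equation*}
Then $S^K$ is the coefficient of $\zeta^p$ in $Y_k(\zeta)N\cdots NY_0(\zeta)$. For $|\zeta|=1$ this product has norm at most $\nu^k$, so $\norm{S^K}\le\nu^k$ by Cauchy's inequality. Summation over $K$ gives~\eqref{e:goal} with $c=\binom mp$. Interchanging the roles of $I^-$ and $I^+$, we get $c=\binom lq$.

It remains to obtain $c=15\max(m/p,l/q)$. If $p=1$ or $q=1$, this follows from what has just been proved. So let $p,q\ge2$.

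\emph{Step 5: a polynomial inequality.} For $\xi\in\mathbb C^n$, let $F(\xi)$ be the matrix obtained from~\eqref{e:T} by replacing the convolution with the product $\xi_{i_0}\cdots\xi_{i_k}$. It is the coefficient of $\zeta^p$ in $X(NX)^k$, where $X=(\zeta P^-+P^+)\diag(\xi_1,\dots,\xi_n)$. Hence $\norm{F(\xi)}\le\nu^k$ if $|\xi_i|\le1$ for all $i$.

Since the elements of a chain are distinct, $F$ is affine in each variable. If an affine function $C_0+zC_1$ has norm at most $C$ on the circle $|z|=1$, then the maximum principle for $zC_0+C_1$ shows that $\norm{C_0+zC_1}\le C|z|$ for $|z|\ge1$. Applying this to one variable after another, we find that
\begin{equation*}
\norm{F(\xi)}\le\nu^k\prod_{i=1}^n\max(1,|\xi_i|),\qquad\xi\in\mathbb C^n.
\end{equation*}
Suppose that all $\xi_i$ are nonzero, and let $\xi_1^\pm\ge\xi_2^\pm\ge\dots$ be the numbers $|\xi_i|$, $i\in I^\pm$, in decreasing order. The function $F$ is homogeneous of degree $p$ in the variables indexed by $I^-$ and of degree $q$ in those indexed by $I^+$. Dividing the former by $\xi_p^-$ and the latter by $\xi_q^+$ and using the last inequality, we arrive at
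\begin{equation}\label{e:F}
\norm{F(\xi)}\le\nu^k\,\xi_1^-\cdots\xi_p^-\,\xi_1^+\cdots\xi_q^+.
\end{equation}

\emph{Step 6: inversion of the Laplace transform.} We choose the line of integration by the usual device of exponential tilting. Put $\theta=h_{p,q}'(t)/h_{p,q}(t)$. By~\eqref{e:h'},
\begin{equation*}
\alpha:=\gamma^-+\theta=\frac{h_{p-1,q}(t)}{h_{p,q}(t)}>0,\qquad
\beta:=\gamma^+-\theta=\frac{h_{p,q-1}(t)}{h_{p,q}(t)}>0.
\end{equation*}
We assume that $p/\alpha^2\ge q/\beta^2$ and prove~\eqref{e:goal} with $c=15m/p$. In the opposite case the same reasoning with $I^-$ and $I^+$ interchanged gives $c=15l/q$.

The function $\psi(s)=\alpha^p\beta^qe^{-\theta s}h_{p,q}(s)$ is the convolution of $p$ copies of $\alpha e^{-\alpha s}\eta(s)$ and $q$ copies of $\beta e^{\beta s}\eta(-s)$. So it is a probability density with the variance $p/\alpha^2+q/\beta^2\le2p/\alpha^2$. A convolution of log-concave functions is log-concave~\cite{Prekopa}, and $\psi'(t)=0$. Therefore $\psi(t)=\max\psi$. Among the densities bounded by $\psi(t)$, the uniform one on an interval of length $1/\psi(t)$ has the least variance, equal to $1/(12\psi(t)^2)$. Hence
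\begin{equation}\label{e:psi}
\frac\alpha{\sqrt p}\le\sqrt{24}\,\psi(t).
\end{equation}

Since $-\gamma^-<\theta<\gamma^+$, the Fourier inversion formula applies to the function $s\mapsto e^{-\theta s}T_{p,q}(s)$ and yields
\begin{equation*}
T_{p,q}(t)=\frac1{2\pi}\int_{-\infty}^\infty e^{(\theta+\ii\omega)t}F\bigl(\xi(\omega)\bigr)\,d\omega,\qquad
\xi_i(\omega)=\frac1{\theta+\ii\omega-\lambda_i}.
\end{equation*}
Let $\rho_1(\omega)\le\dots\le\rho_m(\omega)$ be the numbers $|\omega-\Imag\lambda_i|$, $i\in I^-$, in increasing order. Then $\xi_j^-\le(\alpha^2+\rho_j^2)^{-1/2}$ and $\xi_j^+\le1/\beta$. Put $d=\lfloor p/2\rfloor$. We have $d\ge p/3$ and $(p-d+1)/2\ge\max(1,p/4)$. By~\eqref{e:F} and Bernoulli's inequality,
\begin{equation*}
\norm{F(\xi(\omega))}\le\frac{\nu^k}{\alpha^p\beta^q}\Bigl(1+\frac{\rho_d^2}{\alpha^2}\Bigr)^{-(p-d+1)/2}
\le\frac{\nu^k}{\alpha^p\beta^q}\Bigl(1+\frac{p\rho_d^2}{4\alpha^2}\Bigr)^{-1}.
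\end{equation*}
A point $\omega$ with $\rho_d(\omega)\le y$ is covered by at least $d$ of the $m$ intervals $[\Imag\lambda_i-y,\Imag\lambda_i+y]$, $i\in I^-$. So the set of such points has measure at most $2ym/d$. Integration over level sets now gives
\begin{equation*}
\int_{-\infty}^\infty\Bigl(1+\frac{p\rho_d(\omega)^2}{4\alpha^2}\Bigr)^{-1}d\omega
\le\frac{2m}d\int_0^\infty\Bigl(1+\frac{py^2}{4\alpha^2}\Bigr)^{-1}dy=\frac{2\pi m}d\,\frac\alpha{\sqrt p}.
\end{equation*}
Together with~\eqref{e:psi}, this shows that
\begin{equation*}
\norm{T_{p,q}(t)}\le\frac{\nu^ke^{\theta t}}{\alpha^p\beta^q}\,\frac md\,\sqrt{24}\,\psi(t)
\le3\sqrt{24}\,\frac mp\,\nu^kh_{p,q}(t).
\end{equation*}
Since $3\sqrt{24}<15$, assertion (a) is proved.
\end{proof}

We record two consequences of~\eqref{e:lr}. The first does not require $m$ and $l$ to be known. The second says that for $\norm N<\gamma/2$ Van Loan's bound~\eqref{e:Loan} survives up to a constant factor, however many eigenvalues lie on the other side of the gap.

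\begin{corollary}\label{c:simple}
For the $\ell^r$ norm, $1\le r\le\infty$, and $t\ne0$,
\begin{equation*}
\norm{\G(B,t)}\le\bigl(h^-(t)+h^+(t)\bigr)\sum_{k=0}^{n-1}\norm N^k
\biggl(\frac{|t|^k}{k!}+\sum_{j=1}^k\frac{2^{j-1}|t|^{k-j}}{(k-j)!\,\gamma^j}\biggr).
\end{equation*}
If $2\norm N<\gamma$, then
\begin{equation*}
\norm{\G(B,t)}\le\frac{\gamma-\norm N}{\gamma-2\norm N}\,e^{-\gamma^-t}\sum_{k=0}^{m-1}\frac{\norm N^kt^k}{k!},\qquad t>0,
\end{equation*}
and the same holds for $t<0$ with $|t|$, $\gamma^+$, $l$ in place of $t$, $\gamma^-$, $m$.
\end{corollary}
\begin{proof}
Let $t>0$. For the first inequality, extend the sum in~\eqref{e:lr} to all pairs with $1\le p+q\le n$, substitute~\eqref{e:h}, and use the equality $\sum_{q=0}^j\binom{j-1}{j-q}=2^{j-1}$, $j\ge1$.

For the second one we may assume that $m\ge1$. For $\nu\ge0$, put
\begin{equation}\label{e:Sigma}
f(p,q)=\nu^{p+q-1}h_{p,q}(t),\qquad\Sigma(t)=\sum_{(p,q)\in\Pi}f(p,q).
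\end{equation}
We have $f(0,q)=0$ and, by~\eqref{e:Pascal}, $\gamma f(p,q)=\nu f(p-1,q)+\nu f(p,q-1)$ for $p,q\ge1$. Summing over $1\le p\le m$, $1\le q\le l$ and rearranging, we get
\begin{equation}\label{e:boundary}
(\gamma-2\nu)\Sigma(t)=(\gamma-\nu)\sum_{p=1}^mf(p,0)-\nu\sum_{q=1}^lf(m,q)-\nu\sum_{p=1}^mf(p,l).
\end{equation}
Now take $\nu=\norm N$ and drop the last two sums.
\end{proof}

\begin{remark}\label{r:threshold}
Thus $\norm{\G(B,t)}$ has a bound independent of $n$ as long as $\norm N<\gamma/2$. The right-hand side of~\eqref{e:KK} tends to infinity with $n$ already for $\norm N\ge\gamma/4$, because of the terms with $j=k$. For perturbations in Hilbert space, the threshold $\gamma/2$ is familiar as the sharp spectral gap condition of Miklav\v ci\v c~\cite{Miklavcic} and Romanov~\cite{Romanov}.
\end{remark}

\section{The sharpness of the estimate}\label{s:sharp}
We need two more properties of the numbers $h_{p,q}(t)$.

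\begin{proposition}\label{p:concave}
Let $t>0$ and $m\ge1$.
\begin{itemize}
\item[(a)] The positive numbers $h_{p,q}(t)$, $p\ge1$, $q\ge0$, form a log-concave sequence in $p$ for each $q$, and a log-concave sequence in $q$ for each $p$.
\item[(b)] There are pairs $(p_k,q_k)\in\Pi$, $0\le k\le n-1$, such that $p_k+q_k=k+1$, both $p_k$ and $q_k$ are nondecreasing, and $h_{p_k,q_k}(t)=M_k(t)$.
\end{itemize}
\end{proposition}
\begin{proof}
It is enough to consider the numbers $\varphi(p,q)=\gamma^{p+q-1}e^{\gamma^-t}h_{p,q}(t)$. We set $\varphi(p,q)=0$ for $p\le0$, $q\ge1$. By Proposition~\ref{p:h}, $\varphi(p,0)=(\gamma t)^{p-1}/(p-1)!$ and
\begin{equation}\label{e:phi}
\varphi(p,q)=\varphi(p-1,q)+\varphi(p,q-1),\qquad q\ge1,\ p+q\ge2.
\end{equation}

(a) It follows from~\eqref{e:phi} that
\begin{equation*}
\varkappa(p,q):=\frac{\varphi(p,q+1)}{\varphi(p,q)}=\sum_{j=0}^{p-1}\frac{\varphi(p-j,q)}{\varphi(p,q)}.
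\end{equation*}
Suppose that $\varphi(\cdot,q)$ is log-concave, as it is for $q=0$. Then each ratio in the sum is nondecreasing in $p$, and hence so is $\varkappa(p,q)$. Therefore $\varphi(p-1,q+1)/\varphi(p,q+1)=1-1/\varkappa(p,q)$ is nondecreasing in $p$, which means that $\varphi(\cdot,q+1)$ is log-concave. By induction, $\varphi(\cdot,q)$ is log-concave and $\varkappa(\cdot,q)$ is nondecreasing for every $q$.

The inequality $\varkappa(p-j,q)\le\varkappa(p,q)$ can be rewritten as
\begin{equation*}
\frac{\varphi(p-j,q+1)}{\varphi(p,q+1)}\le\frac{\varphi(p-j,q)}{\varphi(p,q)}.
\end{equation*}
Summing over $j$, we get $\varkappa(p,q+1)\le\varkappa(p,q)$. This is log-concavity in $q$.

(b) For $k,q\ge0$ put $\Delta_k(q)=\varphi(k-q,q+1)-\varphi(k+1-q,q)$. By~\eqref{e:phi},
\begin{equation*}
\Delta_k(q)=\Delta_{k-1}(q)+\Delta_{k-1}(q-1),\qquad k,q\ge1.
\end{equation*}
Moreover, $\Delta_k(0)\ge0$ if and only if $\varkappa(k+1,0)\ge2$. So $\Delta_{k-1}(0)\ge0$ implies $\Delta_k(0)\ge0$.

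We construct integers $s_k$ with $s_0=0$ and $s_k-s_{k-1}\in\{0,1\}$ such that $\Delta_k(q)\ge0$ for $q<s_k$ and $\Delta_k(q)\le0$ for $q\ge s_k$. The value $s_0=0$ is suitable because $\Delta_0\le0$. If $s_{k-1}$ has been found, the two facts just noted show that $\Delta_k(q)\ge0$ for $q<s_{k-1}$ and $\Delta_k(q)\le0$ for $q>s_{k-1}$. Hence one of the numbers $s_{k-1}$, $s_{k-1}+1$ can be taken as $s_k$.

Thus $q\mapsto\varphi(k+1-q,q)$ is nondecreasing up to $s_k\in[0,k]$ and nonincreasing afterwards. Its maximum under the constraints $k+1-m\le q\le l$ is attained at
\begin{equation*}
q_k=\min\bigl\{l,\max\{s_k,\,k+1-m\}\bigr\}.
\end{equation*}
The increments of $q_k$ again belong to $\{0,1\}$. It remains to put $p_k=k+1-q_k$.
\end{proof}

Fix a norm and positive numbers $\gamma^-$, $\gamma^+$, $\nu$. Let $W_{m,l}(t)$ be the supremum of $\norm{\G(B,t)}$ over all upper triangular matrices $B$ that satisfy the assumptions of Theorem~\ref{t:main} with the given $m$, $l$ and have $\norm N\le\nu$. This is the best possible bound in terms of our data. The best possible bound in terms of the data used in~\eqref{e:KK} is $\max_{m+l=n}W_{m,l}(t)$. We denote by $E_{m,l}(t)$ the right-hand side of~\eqref{e:abs} with $\nu$ in place of $\norm N$. The corresponding right-hand side of~\eqref{e:lr} is the sum $\Sigma(t)$ from~\eqref{e:Sigma}.

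\begin{theorem}\label{t:sharp}
Let $t\neq0$.
\begin{itemize}
\item[(a)] For the $\ell^1$ and $\ell^\infty$ norms,
\begin{equation*}
W_{m,l}(t)=\sum_{k=0}^{n-1}\nu^kM_k(t),
\end{equation*}
and the supremum is attained at a real bidiagonal matrix.
\item[(b)] For the $\ell^r$ norm, $1\le r\le\infty$,
\begin{equation*}
W_{m,l}(t)\le\Sigma(t)\le10\min\Bigl\{\frac{\gamma+3\nu}{|\gamma-2\nu|},\ m+1,\ l+1\Bigr\}\,W_{m,l}(t),
\end{equation*}
where the fraction is read as $+\infty$ if $\gamma=2\nu$. The second inequality holds for every symmetric norm.
\item[(c)] Let the norm be symmetric and let $\varepsilon=\gamma/(2\nu)<1$. Put
\begin{equation*}
H(t)=\nu^{n-1}\max_{p+q=n}h_{p,q}(t).
\end{equation*}
Then
\begin{equation*}
H(t)\le\max_{m+l=n}W_{m,l}(t)\le\max_{m+l=n}E_{m,l}(t)\le\Bigl(1+\frac{180\,\varepsilon}{(1-\varepsilon)^4}\Bigr)H(t).
\end{equation*}
\end{itemize}
\end{theorem}

\begin{remark}\label{r:asymptotic}
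Let $m\ge1$ and $t\to+\infty$. By~\eqref{e:h} and the equality $c_{m,q}=1$, the quantities $E_{m,l}(t)$, $\Sigma(t)$, and $\sum_k\nu^kM_k(t)$ are all asymptotic to
\begin{equation*}
e^{-\gamma^-t}\frac{(\nu t)^{m-1}}{(m-1)!}\sum_{q=0}^l\Bigl(\frac\nu\gamma\Bigr)^q.
\end{equation*}
So, by (a), the leading term of~\eqref{e:abs} cannot be improved in the class of absolute norms. Next, \eqref{e:h} gives $H(t)\ge e^{-\gamma^-t}(\nu/\gamma)^{n-1}\max_j\binom{n-2}j$ for $t>0$, $n\ge2$. So, by (c), no bound independent of $n$ exists for $\nu>\gamma/2$.
\end{remark}

\begin{remark}\label{r:open}
Two cases are left with a gap that depends on the dimension. For $1<r<\infty$ and $\nu=\gamma/2$, assertion (b) determines $W_{m,l}$ only within the factor $10(\min(m,l)+1)$. For symmetric norms other than $\ell^r$ and $\nu\le\gamma/2$, the factor from (b) has to be multiplied by $\max c_{p,q}\le15n$. We do not claim that the estimates have the exact order in these cases.
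\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
Let $t>0$. If $m=0$, then $\G(B,t)$ and all three bounds of Theorem~\ref{t:main} vanish, so we assume that $m\ge1$. The upper bounds for $W_{m,l}$ come from Theorem~\ref{t:main}. We use the notation $f(p,q)$ from~\eqref{e:Sigma}.

Call a \emph{test matrix} any bidiagonal matrix $B$ whose superdiagonal entries equal $\nu$ and whose diagonal consists of $m$ numbers $-\gamma^-$ and $l$ numbers $\gamma^+$ in some order. Its part $N$ is a permutation matrix multiplied by a diagonal one, so $\norm N\le\nu$ for every symmetric norm. For $i\le j$, only the chain $i,i+1,\dots,j$ contributes to~\eqref{e:T}. Hence
\begin{equation}\label{e:test}
\bigl(\G(B,t)\bigr)_{ij}=(-1)^qf(p,q),
\end{equation}
where $(p,q)$ is the type of this chain. The sign is the product of a sign depending on $i$ and a sign depending on $j$. Therefore $\G(B,t)$ and $|\G(B,t)|$ have the same norm.

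(a) Take the pairs from Proposition~\ref{p:concave}(b) and order the diagonal of a test matrix so that the chain $1,\dots,k+1$ has type $(p_k,q_k)$ for each $k$. By~\eqref{e:test}, the first row of $|\G(B,t)|$ consists of the numbers $\nu^kM_k(t)$. This settles the $\ell^\infty$ case. With the diagonal in the reverse order, the same numbers fill the last column, which settles the $\ell^1$ case.

(b) Let the norm be symmetric. We claim that each of the sequences
\begin{equation}\label{e:lines}
\bigl(f(p,q)\bigr)_{p=1}^m,\quad 0\le q\le l,\qquad\text{and}\qquad\bigl(f(p,q)\bigr)_{q=0}^l,\quad 1\le p\le m,
\end{equation}
has sum at most $10W_{m,l}(t)$.

Fix one of them. It is log-concave by Proposition~\ref{p:concave}(a). Let $f_*$ be its largest term. The terms that are not less than $f_*/2$ are consecutive; let $L$ be their number. Suppose that $L_+$ of them stand at or after a fixed position of the maximum and $L_-$ stand at or before it, so that $L_++L_-=L+1$. By log-concavity, a term standing at least $jL_+$ places after the maximum does not exceed $2^{-j}f_*$. So the terms from the maximum onwards have sum at most $2L_+f_*$. The other side is similar, and the whole sum is at most $(2L+1)f_*\le5wf_*$, where $w=\lceil L/2\rceil$.

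Let $f(p',q')$ be the first of these $L$ terms. Put $\lambda=-\gamma^-$ if the sequence is indexed by $p$, and $\lambda=\gamma^+$ if it is indexed by $q$. Take a test matrix whose diagonal begins with three consecutive groups: $w-1$ copies of $\lambda$; then $p'$ numbers $-\gamma^-$ and $q'$ numbers $\gamma^+$; then $w-1$ more copies of $\lambda$. Such a matrix exists because $2w-2\le L-1$. The middle group occupies the positions from $w$ to $w'=w-1+p'+q'$.

For $0\le a,b\le w-1$, formula~\eqref{e:test} shows that the entry of $|\G(B,t)|$ in the position $(w-a,w'+b)$ is the term of our sequence standing $a+b$ places after $f(p',q')$. Thus $|\G(B,t)|$ has a $w\times w$ submatrix all of whose entries are at least $f_*/2$. Apply $|\G(B,t)|$ to the indicator vector of the $w$ columns of this submatrix. The result is, coordinatewise, at least $wf_*/2$ times the indicator vector of its $w$ rows. The two indicator vectors have equal norms. Hence $W_{m,l}(t)\ge wf_*/2$, and the claim follows.

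The number $\Sigma(t)$ is the total of the $l+1$ sequences of the first kind in~\eqref{e:lines}, and also of the $m$ sequences of the second kind. So $\Sigma(t)\le10\min(m,l+1)W_{m,l}(t)$. Finally, by~\eqref{e:boundary} and the claim,
\begin{equation*}
|\gamma-2\nu|\,\Sigma(t)\le10\bigl(|\gamma-\nu|+2\nu\bigr)W_{m,l}(t)\le10(\gamma+3\nu)W_{m,l}(t).
\end{equation*}

(c) For a test matrix, the entry of $|\G(B,t)|$ in the position $(1,n)$ is $\nu^{n-1}h_{m,l}(t)$. This gives the first inequality. The second one is Theorem~\ref{t:main}(a).

To prove the third, fix $m$ and $l$. The term of $E_{m,l}(t)$ with $(p,q)=(m,l)$ is at most $H(t)$, since $c_{m,l}=1$. The terms with $p=0$ vanish. Let $(p,q)\in\Pi$, $p\ge1$, and $j=(m-p)+(l-q)\ge1$. There are at most $j+1$ such pairs for a given $j$. Since $m/p\le m-p+1$, and $l/q\le l-q+1$ for $q\ge1$, we have $c_{p,q}\le15(j+1)$. Repeated use of~\eqref{e:Pascal} gives
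\begin{equation*}
\gamma^jh_{p+i,\,q+j-i}(t)\ge\binom{j-1}i\gamma h_{p,q+1}(t)\ge\binom{j-1}ih_{p,q}(t),\qquad0\le i\le j-1.
\end{equation*}
The subscripts on the left add up to $n$, and the largest of these binomial coefficients is at least $2^{j-1}/j$. Hence $f(p,q)\le2j\varepsilon^jH(t)$. Consequently,
\begin{equation*}
\frac{E_{m,l}(t)}{H(t)}\le1+30\sum_{j=1}^\infty j(j+1)(j+2)\,\varepsilon^j=1+\frac{180\,\varepsilon}{(1-\varepsilon)^4}.\qedhere
\end{equation*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{Baskakov}
A.~G. Baskakov, \emph{Estimates for the Green's function and parameters of exponential dichotomy of a hyperbolic operator semigroup and linear relations}, Sb. Math. \textbf{206} (2015), no.~8, 1049--1086.

\bibitem{BSW}
F.~L. Bauer, J.~Stoer, and C.~Witzgall, \emph{Absolute and monotonic norms}, Numer. Math. \textbf{3} (1961), 257--264.

\bibitem{DK}
Ju.~L. Dalecki\u{\i} and M.~G. Kre\u{\i}n, \emph{Stability of solutions of differential equations in Banach space}, Translations of Mathematical Monographs, vol.~43, American Mathematical Society, Providence, RI, 1974.

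\bibitem{Gil}
M.~I. Gil', \emph{Estimate for the norm of matrix-valued functions}, Linear and Multilinear Algebra \textbf{35} (1993), no.~1, 65--73.

\bibitem{GVL}
G.~H. Golub and Ch.~F. Van~Loan, \emph{Matrix computations}, third ed., Johns Hopkins University Press, Baltimore, MD, 1996.

\bibitem{Henrici}
P.~Henrici, \emph{Bounds for iterates, inverses, spectral variation and fields of values of non-normal matrices}, Numer. Math. \textbf{4} (1962), 24--40.

\bibitem{KK17}
V.~G. Kurbatov and I.~V. Kurbatova, \emph{The Gelfand--Shilov type estimate for Green's function of the bounded solutions problem}, arXiv:1705.07462, 2017.

\bibitem{KK18}
V.~G. Kurbatov and I.~V. Kurbatova, \emph{Green's function of the problem of bounded solutions in the case of a block triangular coefficient}, arXiv:1804.01022, 2018.

\bibitem{KK19}
V.~G. Kurbatov and I.~V. Kurbatova, \emph{An estimate of Green's function of the problem of bounded solutions in the case of a triangular coefficient}, arXiv:1901.00792, 2019.

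\bibitem{Miklavcic}
M.~Miklav\v ci\v c, \emph{A sharp condition for existence of an inertial manifold}, J. Dynam. Differential Equations \textbf{3} (1991), 437--456.

\bibitem{Prekopa}
A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

\bibitem{Romanov}
A.~V. Romanov, \emph{Sharp estimates of the dimension of inertial manifolds for nonlinear parabolic equations}, Izv. Ross. Akad. Nauk Ser. Mat. \textbf{57} (1993), no.~4, 36--54 (in Russian).

\bibitem{VanLoan}
Ch.~F. Van~Loan, \emph{The sensitivity of the matrix exponential}, SIAM J. Numer. Anal. \textbf{14} (1977), no.~6, 971--981.

\end{thebibliography}

\end{document}
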